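# Sharp Gap Conditions for Support Identification under Noise-Folding

Claude

*Autonomous unpublished manuscript*

**Gaussian matrices and worst-case noise**

**Abstract.** Artina, Fornasier and Peter gave sufficient conditions on the gap between the large entries of a signal and the $\ell_p$-norm of its noise under which several decoders locate the large entries. They left necessity open. We determine the required gaps, with their leading constants, for an $m\times N$ Gaussian matrix and worst-case noise. We assume $1<p\le2$, $N^{2-2/p}/m\to\infty$ and $\log N=o(m)$. The at most $k$ large entries may lie anywhere if $k\log(eN/k)=o(m)$. For a prescribed subexponential family of supports, $k$ may be any fixed fraction less than one of $m/(2\log(N/m))$. In units of the folded noise level, no decoder succeeds with a gap below $2$. Thresholded equality-constrained $\ell_1$-minimization needs exactly $2\sqrt2$, and neither concave penalties nor re-weighting lower this constant. Following $\ell_1$-minimization by iterative hard thresholding lowers it to exactly $1+\sqrt2$, and one more thresholding reaches $2$. For a stability parameter in a specified range, two re-weightings can erase an entry exceeding the folded noise level by an arbitrarily large constant factor.

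*Keywords:* noise folding, support identification, $\ell_1$-minimization, re-weighting, iterative hard thresholding, sharp constants.

## 1 Introduction

In compressed sensing a nearly sparse vector $x\in\mathbb R^N$ is observed through $y=Ax\in\mathbb R^m$ with $m\ll N$. Noise on the signal is measured along with it, and its variance is in effect multiplied by $N/m$ [2]. Artina, Fornasier and Peter [3] asked when the large entries can still be located. For $r>\eta>0$ they introduced the class

$$\mathcal S^p_{\eta,k,r}=\{x\in\mathbb R^N:\ \#S_r(x)\le k,\ \|x_{S_r(x)^c}\|_p\le\eta\},\qquad S_r(x)=\{i:|x_i|>r\}.$$

They proved sufficient conditions on the gap $r/\eta$ for $\ell_1$-minimization, for its re-weighted version [5], and for two "selective" decoders, which they argued to be superior. In their Remark 4 they leave the necessity of such conditions open. They suggest constructing a counterexample for each algorithm, but expect this to be very hard for the iterative ones.

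We construct such counterexamples inside a typical Gaussian matrix, and prove matching upper bounds. Let $A$ have independent $\mathcal N(0,1/m)$ entries, let $1/p+1/q=1$, and let $Z$ be standard normal. Put

$$\sigma=(\mathbb E|Z|^q)^{1/q}\,\frac{N^{1/q}}{\sqrt m}\,\eta,\qquad \rho=\sqrt{\frac{2\log(N/m)}{m}}.\tag{1}$$

The *folded noise level* $\sigma$ is asymptotically the largest Euclidean norm of the measured noise. For $p=2$ it equals $\eta\sqrt{N/m}$. Under the assumptions of the abstract, made precise in Section 2.1, the critical values of $r/\sigma$ are as follows. Here $a$ is the stability parameter of re-weighting.

| Method | Critical $r/\sigma$ |
|---|---|
| any decoder | at least $2$ |
| $\ell_1$-minimization, thresholded | $2\sqrt2$ |
| any concave penalty, or re-weighting with any $a$, thresholded | at least $2\sqrt2$ |
| re-weighting with $a/(\rho\sigma)\to\infty$, thresholded | $2\sqrt2$ |
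| two or more re-weightings with $a/(\rho\sigma)\to c>0$, $c$ small | at least a power of $1/c$ |
| $\ell_1$-minimization followed by iterative hard thresholding | $1+\sqrt2$ |
| the same, with one final thresholding | $2$ |
| global minimum of the tuned selective potential, for $p=2$ and $k\log(eN/k)=o(m)$ | $2$ |

Thus the advantage of selectivity over $\ell_1$-minimization is real, and in this regime it is exactly a factor $\sqrt2$. Behind this is a statement about measurement noise of independent interest: the worst-case sup-norm error of $\ell_1$-minimization is asymptotically $\sqrt2$ times the Euclidean norm of the noise. This constant does not deteriorate as $k$ grows towards the weak threshold $\rho^{-2}$ of Donoho and Tanner [9].

The closest earlier results give the order $\sigma$ without the constant. Wojtaszczyk [19] proved that $\ell_1$-minimization with a Gaussian matrix has Euclidean error at most a constant times the measurement noise; see [10] for other ensembles. Chinot, Löffler and van de Geer [7] extended this and showed that the order is minimax optimal for adversarial noise. Sharp constants are known for independent Gaussian noise, where the error has smaller order [13, 18]. Thresholded $\ell_1$-minimization was analyzed in [16]. Needell [15] proved stability of re-weighting under a constraint that accounts for the noise, and [1] gives specially built matrices on which re-weighted least squares fails. To our knowledge the constants $2\sqrt2$ and $1+\sqrt2$, and the erasure by re-weighting for Gaussian matrices, are new.

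Our results are asymptotic and concern noise that may depend on $A$. They say nothing about the experiments with random noise in [3]. We do not treat $p=1$, inequality-constrained decoders, or the local algorithm of [3] for the selective potential.

Section 2 collects the facts on Gaussian matrices. Section 3 treats the sparsity-promoting decoders, and Section 4 the selective ones. Section 5 contains the counterexample for re-weighting with a small stability parameter.

## 2 Compressive sensing with Gaussian matrices

### 2.1 Setting and decoders

We write $\|\cdot\|$ for the Euclidean and the operator norm, $\mathbf e_j$ for the coordinate vectors, $A_j$ for the columns of $A$, and $B_p^N$ for the unit ball of $\ell_p^N$. Throughout, $p\in(1,2]$ is fixed and

$$m\to\infty,\qquad N^{2/q}/m\to\infty,\qquad \log N=o(m).$$

Hence $\rho\to0$, $\rho^{-2}=o(m)$ and $\eta=o(\sigma)$. The abbreviation w.h.p. means with probability tending to one.

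**Definition 1 (Admissible supports).** A deterministic family $\mathcal P$ of subsets of $\{1,\dots,N\}$, each of size at most $k$, is *admissible* if it contains $\emptyset$ and $\{1\}$, if $\log\#\mathcal P=o(m)$, and if $k\rho^2\le\alpha$ for a fixed $\alpha<1$. We fix such a family and put

$$\mathcal C=\{x\in\mathcal S^p_{\eta,k,r}:S_r(x)\in\mathcal P\},\qquad r=R\sigma,\quad R>0\text{ fixed}.$$

If $k\log(eN/k)=o(m)$, the family of all sets of size at most $k$ is admissible, and then $\mathcal C=\mathcal S^p_{\eta,k,r}$.

Let $\mathcal F(y)=\{z:Az=y\}$. A *concave penalty* is a concave nondecreasing function $f\not\equiv0$ on $[0,\infty)$ with $f(0)=0$. The decoder $\Delta_f$ minimizes $\sum_if(|z_i|)$ over $\mathcal F(y)$, and $\Delta_1$ is the case $f(s)=s$. Re-weighting with parameter $a>0$ starts at $z^0=0$ and computes

$$z^{n+1}\in\arg\min_{z\in\mathcal F(y)}\sum_iw_i^n|z_i|,\qquad w_i^n=(1+|z_i^n|/a)^{-1}.\tag{2}$$

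In particular $z^1=\Delta_1(y)$. Our positive statements hold for every choice of minimizers.

**Definition 2 (Gap constant).** A rule that assigns an index set to $y$ *succeeds* if it returns $S_r(x)$ from $Ax$ for all $x\in\mathcal C$. It has *gap constant* $R_*$ if, for each fixed $R>R_*$, it succeeds w.h.p. with suitable parameters, while for each fixed $R<R_*$ it fails w.h.p. for all parameters. The *thresholded* version of a decoder $\Delta$ returns $S_t(\Delta(y))$, with parameter $t\ge0$.

In the proofs we normalize $\sigma=1$. An estimate that holds w.h.p. for each fixed tolerance also holds w.h.p. with a tolerance tending to zero slowly. Accordingly, $o(1)$ denotes a deterministic null sequence, uniform in all vectors and index sets.

### 2.2 Concentration estimates

Let $\mathsf g\in\mathbb R^m$ and $\mathsf h\in\mathbb R^N$ be independent standard Gaussian vectors. We use three known facts.

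**(G1)** [8] For a fixed set $T$ of size $o(m)$ and fixed $\varepsilon>0$, we have $\|A_T^TA_T-I\|\le\varepsilon$ except with probability $e^{-c(\varepsilon)m}$, for large $m$.

**(G2)** (The Gordon–Chevet inequalities [11], with Gaussian concentration.) Let $Y\subset bB_2^N$ be a symmetric convex body. With probability at least $1-2e^{-m/2}$, every unit vector $\theta$ satisfies

$$\Big|\max_{z\in Y}\langle\theta,Az\rangle-m^{-1/2}\,\mathbb E\max_{z\in Y}\langle\mathsf h,z\rangle\Big|\le2b.$$

**(G3)** (Gordon's min-max theorem, as stated in [17].) For compact $X\subset\mathbb R^N$ and $Y\subset\mathbb R^m$, continuous $\psi$, and $s\in\mathbb R$,

$$\mathbb P\Big(\min_{z\in X}\max_{\theta\in Y}\,\langle\theta,Az\rangle+\psi(z,\theta)<s\Big)\le2\,\mathbb P\Big(\min_{z\in X}\max_{\theta\in Y}\,\frac{\|z\|\langle\mathsf g,\theta\rangle+\|\theta\|\langle\mathsf h,z\rangle}{\sqrt m}+\psi(z,\theta)\le s\Big).$$

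The next two lemmas are of a standard kind [6, 14, 19]. We prove them because the constants matter.

**Lemma 1.** *W.h.p. the following hold.*

*(i)* $(1-o(1))\sigma B_2^m\subset A(\eta B_p^N)\subset(1+o(1))\sigma B_2^m$.

*(ii)* $\|A^T\theta\|_\infty\ge(1-o(1))\rho\|\theta\|$ *for all $\theta$. Equivalently, every $e\in\mathbb R^m$ equals $Az$ for some $z$ with $\rho\|z\|_1\le(1+o(1))\|e\|$.*

*Proof.* For (i), apply (G2) to $Y=B_p^N$ with $b=1$. We have $\mathbb E\|\mathsf h\|_q\sim(N\mathbb E|Z|^q)^{1/q}$, which is much larger than $\sqrt m$. This determines the support function of $AB_p^N$ up to a factor $1+o(1)$.

For (ii), put $\tau=\rho\sqrt m\to\infty$, so that $e^{-\tau^2/2}=m/N$. Integrating the normal density over $[\tau-1,\tau-\frac12]$ gives

$$\frac Nm\,\mathbb P(\tau-1\le Z\le\tau)\ge\frac{e^{\tau/2-1/8}}{2\sqrt{2\pi}}\to\infty.\tag{3}$$

Take $Y=B_1^N\cap m^{-1}B_\infty^N$ and $b=m^{-1/2}=o(\rho)$. Then $\max_Y\langle\mathsf h,z\rangle$ is the mean of the $m$ largest $|\mathsf h_i|$. By (3), its expectation is at least $(1-o(1))\tau$. Now (G2) and $Y\subset B_1^N$ give the first form of (ii), and duality gives the second. ∎

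Part (i) will be used in two ways. First, for $x\in\mathcal C$ with relevant part $\bar x=x_{S_r(x)}$,

$$Ax=A\bar x+e,\qquad\|e\|\le1+o(1).\tag{4}$$

Second, fix $R'>R$ and $\varepsilon>0$, and let $\|Av\|\le1-\varepsilon$. Choose $x\in\eta B_p^N$ with $Ax=Av$, and put $x'=R'\mathbf e_1-x$. Since $\eta=o(1)$, both lie in $\mathcal C$, and

$$S_r(x)=\emptyset,\quad Ax=Av;\qquad S_r(x')=\{1\},\quad Ax'=A(R'\mathbf e_1-v).\tag{5}$$

**Lemma 2.** *Let $U\subset\mathbb R^m$ be a fixed subspace of dimension $o(m)$, with orthogonal projection $P_U$, and fix $\varepsilon>0$. For large $m$, except with probability $e^{-c(\varepsilon)m}$, all $z\in\mathbb R^N$ and $v\in U$ satisfy*

$$\|P_UAz\|\le(1+\varepsilon)\rho\|z\|_1+\varepsilon\|z\|,\qquad\|Az+v\|+\rho\|z\|_1\ge(1-\varepsilon)\sqrt{\|z\|^2+\|v\|^2}.$$

*Proof.* Fix a small $\delta>0$. The distance from $\mathsf h$ to $\tau B_\infty^N$ is $1$-Lipschitz, with second moment $N\mathbb E(|Z|-\tau)_+^2\le2m/\tau^3$. Hence, except with probability $e^{-c(\delta)m}$,

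$$|\langle\mathsf h,z\rangle|/\sqrt m\le\rho\|z\|_1+\delta\|z\|\quad\text{for all }z.\tag{6}$$

Apply this to $\mathsf h=\sqrt mA^Tu$ for all $u$ in a $\delta$-net of the unit sphere of $U$. The net has $e^{o(m)}$ points, and the first inequality follows.

For the second, fix $v\in U$ with $\|v\|\le1$. Apply (G3) with $X=B_2^N$, with $Y$ the unit sphere, and with

$$\psi(z,\theta)=\langle\theta,v\rangle+\rho\|z\|_1-\sqrt{\|z\|^2+\|v\|^2}.$$

Except with probability $e^{-c(\delta)m}$, (6) holds and both $|\|\mathsf g\|^2/m-1|$ and $|\langle\mathsf g,v\rangle|/\sqrt m$ are at most $\delta^2/3$. The min-max on the right of (G3) is then at least $-2\delta$. So, outside an exponentially unlikely event,

$$\|Az+v\|+\rho\|z\|_1-\sqrt{\|z\|^2+\|v\|^2}\ge-3\delta\quad\text{for all }\|z\|\le1.$$

The left side is $2$-Lipschitz in $v$. A $\delta$-net of the unit ball of $U$ and homogeneity finish the proof. ∎

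Fix an integer $J$ and consider all sets $T$ obtained by adding at most $J$ indices to a member of $\mathcal P$. There are $e^{o(m)}$ of them. Let $P_T$ project onto the range of $A_T$. Condition on $A_T$, apply Lemma 2 to the other columns, and use (G1). W.h.p., for all these $T$ and all $z$,

$$\|A_T^TA_T-I\|=o(1),\tag{7}$$

$$\|P_TAz_{T^c}\|\le(1+o(1))\rho\|z_{T^c}\|_1+o(1)\|z\|,\tag{8}$$

$$\|Az\|+\rho\|z_{T^c}\|_1\ge(1-o(1))\|z\|.\tag{9}$$

In particular, all columns have norm $1+o(1)$.

### 2.3 Finite models inside a Gaussian matrix

Our counterexamples use groups of columns whose normalized sums have a prescribed geometry.

**Definition 3 (Model).** Let $g_0,\dots,g_d$ be the standard basis of $\mathbb R^{d+1}$. A *model* is a matrix $B=(b_0,\dots,b_d)$, independent of $m$, with

$$b_0=g_0,\qquad b_l=g_l+\lambda_lv_l\quad(1\le l\le d),$$

where $\lambda_l>0$ and $v_l$ is a unit vector in the span of $g_0,\dots,g_{l-1}$.

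For disjoint nonempty index sets $W_0,\dots,W_d$ with union $W$, define an isometry $E$ and a norm by

$$Eg_l=\frac{\mathbf 1_{W_l}}{\sqrt{\#W_l}},\qquad\|z\|_B^2=\|BE^Tz\|^2+\|z-EE^Tz\|^2.$$

Since $B$ is invertible, $\|\cdot\|_B$ is equivalent to $\|\cdot\|$ with constants depending only on $B$.

**Lemma 3.** *For each model, w.h.p. there are disjoint sets $W_0=\{1\},W_1,\dots,W_d$, with $\#W_l=\lceil\lambda_l^2/\rho^2\rceil$ for $l\ge1$, such that*

$$\|Az\|=(1+o(1))\|z\|_B\quad\text{for all }z\text{ supported in }W,\tag{10}$$

$$\rho\|z_{W^c}\|_1\ge(1-o(1))\|z\|_B\quad\text{for all }z\in\ker A.\tag{11}$$

*Proof.* We first generate the special columns, treating the $W_l$ as abstract label sets, and then place them in a Gaussian matrix.

Let $\Xi$ have independent $\mathcal N(0,I/m)$ columns $\xi_i$, $i\in W$. The unit vector $\nu_l=\Xi Ev_l/\|\Xi Ev_l\|$ depends only on the levels below $l$. Let the $\zeta_i$ be independent $\mathcal N(0,1/m)$ variables conditioned to lie in $[\rho-m^{-1/2},\rho]$. Put $\hat A_i=\xi_i$ on $W_0$, and

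$$\hat A_i=\xi_i+(\zeta_i-\langle\xi_i,\nu_l\rangle)\nu_l\qquad(i\in W_l,\ l\ge1).$$

Given the lower levels, these are independent Gaussian columns conditioned on the slab $Q_l=\{\xi:\rho-m^{-1/2}\le\langle\xi,\nu_l\rangle\le\rho\}$.

Take an independent Gaussian matrix $\tilde A$, and split $\{2,\dots,N\}$ into $d$ pools of nearly equal size. Replace column $1$ by the column of level $0$. In pool $l$, replace the first $\#W_l$ columns that lie in $Q_l$ by the $\hat A_i$, $i\in W_l$. If fewer lie in $Q_l$, replace those; by (3), w.h.p. this does not happen.

Given all earlier levels and pools, each step only resamples columns from their conditional law. The resulting matrix therefore has the law of $A$, and we take it as $A$.

For $l\ge1$, the sum $\sum_{i\in W_l}(\zeta_i-\rho-\langle\xi_i,\nu_l\rangle)^2$ has expectation at most $2\#W_l/m\to0$. By (G1), $\Xi$ is w.h.p. an isometry up to a factor $1+o(1)$. Also $\rho\sqrt{\#W_l}\to\lambda_l$. Thus, for $z$ supported in $W$ and $u=E^Tz$,

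$$Az=\Xi z+\sum_{l\ge1}\lambda_lu_l\,\Xi Ev_l+o(\|z\|)=\Xi\big((z-Eu)+EBu\big)+o(\|z\|).$$

The vectors $z-Eu$ and $EBu$ are orthogonal, which gives (10).

Finally, the span $U$ of the $\hat A_i$ has dimension $o(m)$ and is independent of $\tilde A$. If $Az=0$, then $\tilde Az_{W^c}+Az_W=0$. Lemma 2 gives

$$\rho\|z_{W^c}\|_1\ge(1-o(1))\big(\|z_{W^c}\|^2+\|Az_W\|^2\big)^{1/2},$$

and (11) follows from (10). ∎

## 3 Support identification

### 3.1 A bound for all decoders

The benchmark comes from the usual two-point argument; compare [7, Proposition 2.1].

**Proposition 1.** *If $R<2$, then w.h.p. no rule succeeds. For $p=2$ and an arbitrary $m\times N$ matrix, no rule succeeds on $\mathcal S^2_{\eta,1,r}$ if $\eta<r<2\sigma-\eta$.*

*Proof.* Take $R<R'<2$ and $v=R'\mathbf e_1/2$ in (5). The two signals have the same measurements.

For the second claim, let $P$ project onto the row space. Some $j$ has $\|P\mathbf e_j\|^2\le m/N$. Then $x=\sigma P\mathbf e_j$ has norm at most $\eta$. The vector $x'=2\sigma\mathbf e_j-x$ has the same measurements, lies in the class, and has $S_r(x')=\{j\}$. ∎

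### 3.2 The upper bound for $\ell_1$-minimization

We allow weights in order to cover (2) as well.

**Theorem 1.** *Let $\delta_m\to0$ and $C_0=3/(1-\sqrt\alpha)$. W.h.p. the following holds for all $S\in\mathcal P$, all $\bar x$ supported in $S$, all $\|e\|\le1+\delta_m$, and all $w\in[0,1]^N$ with $\rho\|(\mathbf 1-w)_{S^c}\|\le\delta_m$. Every minimizer $x^*$ of $\sum_iw_i|z_i|$ over $\mathcal F(A\bar x+e)$ satisfies*

$$\|x^*-\bar x\|\le C_0,\qquad\|x^*-\bar x\|_\infty\le\sqrt2+o(1).$$

*Proof.* Put $h=x^*-\bar x$, so that $Ah=e$. By Lemma 1(ii), $e=Az$ with $\rho\|z\|_1\le1+o(1)$. Comparing $x^*$ with $\bar x+z$ gives $\sum_{i\notin S}w_i|h_i|\le\|h_S\|_1+\|z\|_1$. By Cauchy–Schwarz,

$$\rho\|h_{S^c}\|_1\le(\sqrt\alpha+\delta_m)\|h\|+1+o(1).$$

With (9) this yields $(1-\sqrt\alpha-o(1))\|h\|\le2+o(1)$. Hence $\|h\|\le C_0$ and $\rho\|h_{S^c}\|_1=O(1)$.

By linear programming duality there is $\theta$ with $|\langle A_i,\theta\rangle|\le\rho w_i$ and $\langle A_i,\theta\rangle x_i^*=\rho w_i|x_i^*|$ for all $i$. Lemma 1(ii) gives $\|\theta\|\le1+o(1)$. Fix $j$, and put $T=S\cup\{j\}$ and $b=Ah_{T^c}$. Since $h=x^*$ off $T$,

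$$\langle\theta,b\rangle\ge\rho\|h_{T^c}\|_1-o(1)\ge\|P_Tb\|-o(1),\tag{12}$$

where the last step is (8).

Split $\theta=\theta'+\theta''$ and $e=e'+e''$, with $\theta'=P_T\theta$ and $e'=P_Te$. By (7),

$$\|\theta'\|\le(1+o(1))\rho\sqrt{k+1}\le\sqrt\alpha+o(1).$$

So $s=(1-\|\theta'\|^2)^{1/2}$ is bounded away from zero, and $\|\theta''\|\le s+o(1)$. Moreover $|\langle A_j,\theta'\rangle|=|\langle A_j,\theta\rangle|\le\rho$. Therefore both vectors $\theta'\pm sA_j$ have norm $1+o(1)$, and they lie in the range of $P_T$. Using (12) and $b-P_Tb=e''$, we obtain

$$\langle\theta',b\rangle+s|\langle A_j,b\rangle|\le\|P_Tb\|+o(1)\le\langle\theta',b\rangle+s\|e''\|+o(1).$$

Thus $|\langle A_j,b\rangle|\le\|e''\|+o(1)$. Finally, (7) gives $h_j=\langle A_j,e\rangle-\langle A_j,b\rangle+o(1)$, so

$$|h_j|\le\|e'\|+\|e''\|+o(1)\le\sqrt2+o(1).\qquad∎$$

### 3.3 One counterexample for all concave penalties

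About $\rho^{-2}$ columns that are negatively correlated with $A_1$ can cancel half of a spike at position $1$. The resulting vector has small measurements, yet it is sparse enough to be recovered exactly.

**Theorem 2.** *Fix $0<\beta<\sqrt2$. There is $\varepsilon>0$ such that w.h.p. there are a set $W\ni1$ and a vector $v$ supported in $W$ with*

$$v_1=\beta,\qquad\max_{i\ne1}|v_i|=o(1),\qquad\|Av\|\le1-\varepsilon,$$

*and with the following property. If $u$ is supported in $W$ and $y=Au$, then $u$ is the unique output of $\Delta_f$ for every concave penalty $f$, and $z^n=u$ in (2) for all $n\ge1$ and all $a>0$.*

*Proof.* Apply Lemma 3 with $d=1$ and $b_1=g_1-\lambda g_0$, where $\lambda<1$. Put $v=\frac\beta2E(2g_0+g_1)$. By (10),

$$\|Av\|=\tfrac\beta2\sqrt{(2-\lambda)^2+1}+o(1).$$

For $\lambda$ close to $1$ this gives the stated properties of $v$.

Let $0\ne z\in\ker A$. In this model $\|z\|_B^2\ge\|z_{W_1}\|^2+\|z_{W^c}\|^2$ and $|z_1|\le2\|z\|_B$. Hence $\rho\|z_W\|_1\le\lambda\|z_{W_1}\|+o(1)\|z\|_B$, and by (11),

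$$\|z_W\|_1^2+\#W\,\|z_{W^c}\|^2\le(\lambda^2+o(1))\rho^{-2}\|z\|_B^2<\|z_{W^c}\|_1^2.\tag{13}$$

We claim that for every $s>0$,

$$\sum_{i\in W}\min(|z_i|,s)<\sum_{i\notin W}\min(|z_i|,s).\tag{14}$$

Let $H=\{i\notin W:|z_i|>s\}$ and $\nu=\#H/\#W$. If $\nu>1$, the claim is clear. Otherwise (13) and Cauchy–Schwarz give

$$\|z_{W^c}\|_1>\sqrt{\nu\,\#W}\,\|z_{W^c}\|+\sqrt{1-\nu}\,\|z_W\|_1\ge\|z_H\|_1+(1-\nu)\|z_W\|_1.$$

So the right side of (14) exceeds $\nu s\#W+(1-\nu)\|z_W\|_1$, which is at least the left side.

On the finitely many values $|z_i|$, a concave penalty agrees with a nontrivial nonnegative combination of functions $\min(\cdot,s)$. Hence $\sum_{i\in W}f(|z_i|)<\sum_{i\notin W}f(|z_i|)$. This is the null space condition of Gribonval and Nielsen [12] on $W$. By subadditivity of $f$ it implies $\sum_if(|u_i+z_i|)>\sum_if(|u_i|)$.

In particular $z^1=u$ in (2). If $z^n=u$, the next weights equal $1$ off $W$ and are at most $1$ on $W$. Since $\|z_W\|_1<\|z_{W^c}\|_1$ on $\ker A\setminus\{0\}$, we get $z^{n+1}=u$. ∎

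**Corollary 1.**

*(i) The supremum of $\|\Delta_1(A\bar x+e)-\bar x\|_\infty/\|e\|$, over all $e\ne0$ and all $\bar x$ supported in a member of $\mathcal P$, tends to $\sqrt2$ in probability.*

*(ii) Thresholded $\ell_1$-minimization has gap constant $2\sqrt2$. So has every thresholded iterate $z^n$, $n\ge1$, of (2) if $a/(\rho\sigma)\to\infty$.*

*(iii) If $R<2\sqrt2$, then w.h.p. all thresholded decoders $\Delta_f$ fail, as do all thresholded iterates of (2) for all $a>0$.*

*(iv) The inclusion $S_r(x)\subset\operatorname{supp}\Delta_1(Ax)$ holds w.h.p. for all $x\in\mathcal C$ if $R>\sqrt2$. It fails w.h.p. for some $x\in\mathcal C$ if $R<\sqrt2$.*

*Proof.* Part (i) follows from Theorem 1 by homogeneity, and from Theorem 2 with $\bar x=0$ and $e=Av$.

The positive claims in (ii) and (iv) follow from (4) and Theorem 1, using the threshold $R/2$ in (ii). For re-weighting we argue by induction. The bound $\|z^n-\bar x\|\le C_0$ implies $\rho\|(\mathbf 1-w^n)_{S^c}\|\le C_0\rho/a\to0$, so Theorem 1 applies at every step with the same $\delta_m$.

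For the negative claims use (5) and Theorem 2. If $R<R'<2\sqrt2$, take $\beta=R'/2$. The outputs $v$ and $R'\mathbf e_1-v$ have the same first entry, so no threshold treats both correctly. If $R<R'<\sqrt2$, take $\beta=R'$. Then the relevant entry of $x'$ is decoded as zero. ∎

**Remark 1.** The inclusion in (iv) is the conclusion of [3, Theorem 1], which holds for all matrices with the null space property and requires $r$ of order at least $\sqrt m\,\sigma$. For Gaussian matrices the sharp requirement is $\sqrt2\,\sigma$.

## 4 Selective decoders

### 4.1 Iterative hard thresholding

Let $\mathbb H_t$ set to zero all entries of modulus at most $t$. The method $\ell_1$+IHT of [3], based on [4], computes

$$x^0=\Delta_1(y),\qquad x^{n+1}=\mathbb H_t\big(x^n+\mu A^T(y-Ax^n)\big),\qquad0<\mu\le\|A\|^{-2},$$

and returns the support of the limit. The factor $\mu$ rescales $A$ to have norm at most one, as [3, Theorem 5] requires. The parameters are $t$ and $\mu$.

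**Theorem 3.** *The method $\ell_1$+IHT has gap constant $1+\sqrt2$. If its limit is thresholded once more, at a separately chosen level, the gap constant is $2$.*

*Proof.* W.h.p. $\|A\|^2\ge\|A\|_F^2/m\ge N/(2m)$, so $\mu=o(1)$.

*Sufficiency.* Fix $0<t<R-\sqrt2$. Let $x\in\mathcal C$ and $S=S_r(x)$, use (4), and put $d^n=x^n-\bar x$. Since $Ax^0=y$, we have $x^1=\mathbb H_t(x^0)$. By Theorem 1, the support $T$ of $x^1$ contains $S$ and at most $C_0^2/t^2$ other indices. We show by induction that for $n\ge1$,

$$S\subset\operatorname{supp}x^n\subset T,\qquad\|d^n\|\le C_0,\qquad\|d^n\|_\infty\le\sqrt2+o(1).$$

Under these conditions the residual $e-Ad^n$ is bounded. The gradient step thus moves each entry by $O(\mu)<t$, so zero entries stay zero. On $T$, the error before thresholding is

$$(1-\mu)d^n+\mu s^n,\qquad s^n=A_T^Te+(I-A_T^TA_T)d^n,$$

and $\|s^n\|\le1+o(1)$ by (7). By convexity both error bounds persist. The entries in $S$ therefore survive thresholding, and thresholding outside $S$ only decreases the error. This completes the induction and gives

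$$\|d^{n+1}\|\le(1-\mu)\|d^n\|+\mu(1+o(1)).$$

The supports decrease, so they are eventually constant, and the iteration is then an affine contraction. Its limit satisfies $\|x^\infty-\bar x\|\le1+o(1)$.

If $R>1+\sqrt2$, choose $1<t<R-\sqrt2$. Nonzero entries of $x^\infty$ have modulus at least $t$, so its support is $S$. If $R>2$, choose $t=1/2$ and threshold $x^\infty$ at $R/2$.

*Necessity.* For the second method use Proposition 1. For the first, let $\max(R,2)<R'<1+\sqrt2$. Write $R'=\beta+t_0$ with $0<\beta<\sqrt2$ and $0<t_0<1$, and apply Theorem 2.

Suppose $t<t_0$. By (5), the data $t_0A_1$ come from a signal with no relevant entry. For these data $x^0=t_0\mathbf e_1$, which is a fixed point. So index $1$ is wrongly returned.

Suppose $t\ge t_0$. For the signal $x'$ in (5) we have $x^0=R'\mathbf e_1-v$, whose sup-norm is $t_0$. Thus $x^1=0$. Since $\mu\|A^Ty\|_\infty=o(1)$, the iteration stays at zero and misses index $1$. ∎

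### 4.2 The selective potential

For $p=2$, the unregularized selective potential of [3] with truncation level $t$ is $\mathcal{SP}_t(z)=\sum_i\min(z_i^2,t^2)$.

**Theorem 4.** *Let $p=2$ and $k\log(eN/k)=o(m)$, and let $t=\kappa\eta$ for a fixed $\kappa\in(1,R-1)$. W.h.p., for all $x\in\mathcal S^2_{\eta,k,r}$, every global minimizer $z$ of $\mathcal{SP}_t$ over $\mathcal F(Ax)$ has $S_t(z)=S_r(x)$. This rule therefore has gap constant $2$.*

*Proof.* Here $\eta=\sqrt{m/N}$. By Lemma 1(i), $\eta^{-1}(AA^T)^{-1/2}=I+o(1)$. Multiply $A$ on the left by this matrix, which leaves the feasible sets unchanged. Now $AA^T=\eta^{-2}I$, and $\|e\|\le1$ in (4). By (G1) and a union bound, (7) holds for all sets of size at most $2k$.

The least norm of a solution of $Av=b$ is $\eta\|b\|$. Put

$$J(u)=\kappa^2\#\operatorname{supp}u+\|A(x-u)\|^2,\qquad T=S_t(z),\qquad S=S_r(x).$$

Completing any $u$ to a feasible vector by a least-norm correction shows that $\mathcal{SP}_t(z)\le\eta^2J(u)$. On the other hand,

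$$\mathcal{SP}_t(z)=t^2\#T+\|z_{T^c}\|^2\ge\eta^2J(z_T).$$

So $z_T$ minimizes $J$. From $J(z_T)\le J(\bar x)\le\kappa^2\#S+1$ and $\kappa>1$ we get $\#T\le\#S$. With $d=\bar x-z_T$, the same comparison gives

$$\|Ad+e\|^2\le1+\kappa^2\#(S\setminus T)\le1+(\kappa/R)^2\|d\|^2.$$

Since $\kappa<R$, it follows that $\|d\|=O(1)$.

If $i\in S\setminus T$, then $|\langle A_i,Ad+e\rangle|\ge R-1-o(1)>\kappa\|A_i\|$. Adding coordinate $i$ would then decrease $J$, which is impossible. Thus $S\subset T$, and so $S=T$. ∎

**Remark 2.** For global minimization the level $t=r$ is too high. The signal $x=2r\mathbf e_1$ shares its measurements with a vector of norm $(2+o(1))r\sqrt{m/N}=o(r)$. Hence no global minimizer of $\mathcal{SP}_r$ has an entry above $r$, however large the gap is.

## 5 Re-weighting with a small stability parameter

By Corollary 1, re-weighting leaves the gap constant unchanged when $a$ is much larger than $\rho\sigma$. We now show that this condition cannot be weakened to $a\ge c\rho\sigma$ with a small constant $c$.

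**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Suppose $a/(\rho\sigma)\to c\in(0,c_0)$ and $R\le c^{-c_0}$. Then w.h.p. there is $x\in\mathcal C$ with $S_r(x)=\{1\}$ for which the iterates (2) satisfy $z_1^n=0$ for all $n\ge3$.*

By Theorem 1, the first iterate estimates this same entry to within $(\sqrt2+o(1))\sigma$.

### 5.1 Reduction to a model

Fix a model, a vector $u^\circ\in\mathbb R^{d+1}$ and $c>0$. Work on the events of Lemmas 1 and 3. Run (2) with $y=AEu^\circ$ and $a/\rho\to c$, and put $y^\circ=Bu^\circ$. Sums over $l$ run over $l\ge1$.

**Lemma 4.** *Suppose $\|z^n-Eu^*\|=o(1)$ for a fixed $u^*$, and put $\omega_l=(1+|u_l^*|/(c\lambda_l))^{-1}$.*

*(i) If $\Phi(u)=\sum_l\omega_l\lambda_l|u_l|+\|y^\circ-Bu\|$ has a unique minimizer $u'$, then $\|z^{n+1}-Eu'\|=o(1)$.*

*(ii) Suppose $u_F^\circ=0$ for an index $F\ge1$, and that for some $\kappa<1$,*

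$$\sum_{l\ne F}\omega_l\lambda_l|u_l|\le\omega_F\lambda_F|u_F|+\kappa\|Bu\|\quad\text{for all }u.\tag{15}$$

*Then $z^{n+1}=Eu^\circ$ exactly, for large $m$.*

*Proof.* Let $\bar w$ equal $0$ on $W_0$, equal $\omega_l$ on $W_l$, and equal $1$ off $W$. The function $s\mapsto(1+|s|/a)^{-1}$ is $1/a$-Lipschitz, $\rho/a$ is bounded, and $\rho\sqrt{\#W_l}\to\lambda_l$. Hence

$$\rho\|w^n-\bar w\|=o(1).\tag{16}$$

(i) Let $z$ be feasible and $u=E^Tz$. We have $\rho\|z_{W_l}\|_1\ge\lambda_l|u_l|$. Applying (11) to $z-Eu^\circ$ and using (16),

$$\rho\sum_iw_i^n|z_i|\ge\sum_l\omega_l\lambda_l|u_l|+\big(\|y^\circ-Bu\|^2+\|z-Eu\|^2\big)^{1/2}-o(1)(1+\|z\|).$$

By (10) and Lemma 1(ii), $Eu'$ can be completed to a feasible vector for which the left side is at most $\Phi(u')+o(1)$.

The main term on the right is a continuous function of $(u,\|z-Eu\|)$ that does not depend on $m$. It grows linearly, and it attains its minimum $\Phi(u')$ only at $(u',0)$. Thus $z^{n+1}$ is bounded, and compactness gives the claim.

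(ii) Let $z^\circ=Eu^\circ$, let $0\ne h\in\ker A$, and put $u=E^Th$. The vector $z^\circ$ is constant on each $W_l$, and it vanishes on $W_F$ and off $W$. Therefore (16) gives

$$\rho\sum_iw_i^n\big(|z_i^\circ+h_i|-|z_i^\circ|\big)\ge-\sum_{l\ne F}\omega_l\lambda_l|u_l|+\omega_F\lambda_F|u_F|+\rho\|h_{W^c}\|_1-o(\|h\|).$$

By (15) and (11), this is at least $(1-\kappa-o(1))\|h\|_B>0$. ∎

### 5.2 An ill-conditioned model

We need columns that one weighted $\ell_1$-problem can select together, but which are close to being linearly dependent. From now on $O(\cdot)$ hides factors of at most $C^D$, with $C$ absolute.

**Lemma 5.** *For every integer $D\ge8$ there is a model $B_0=(b_0,\dots,b_{2D})$ with $\frac12\le\lambda_l=O(1)$ and $\|B_0^{-1}\|=O(1)$, and there are vectors $\theta,v\perp g_0$, such that*

$$\|\theta\|^2=1-2^{-D},\qquad\|v\|=1,\qquad\langle\theta,v\rangle=\tfrac12,$$

$$\langle\theta,b_l\rangle=\lambda_l,\qquad|\langle v,b_l\rangle|\le\tfrac34\lambda_l\qquad(1\le l\le2D),$$

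*and $M:=(B_0^{-1}v)_0\ge\frac12(3/2)^{D/2}$.*

*Proof.* Start with $\theta_0=0$ and $\phi_0=g_0$. At stage $j=0,\dots,D-1$, write $+$ and $-$ for the indices $2j+1$ and $2j+2$. Put $\lambda_\pm=\lambda=2^{j/2-1}$ and

$$v_\pm=\theta_j\pm2^{-j/2}\frac{\phi_j}{\|\phi_j\|},$$

$$\theta_{j+1}=\theta_j+2^{-j}\lambda(g_++g_-),\qquad\phi_{j+1}=\phi_j-\tfrac12\|\phi_j\|(g_+-g_-).$$

By induction, $\theta_j\perp\phi_j$, $\|\theta_j\|^2=1-2^{-j}$ and $\|\phi_j\|^2=(3/2)^j$. So the $v_\pm$ are unit vectors, and direct computation gives $\langle\theta_{j+1},b_\pm\rangle=\lambda$ and $\langle\phi_{j+1},b_\pm\rangle=0$. Later stages do not change these inner products. Also

$$\theta_{j+1}=\tfrac12\theta_j+2^{-j}\lambda(b_++b_-),\qquad\phi_{j+1}=\tfrac32\phi_j-\tfrac12\|\phi_j\|(b_+-b_-).$$

Hence $\theta_j$, $\phi_j$ and $g_\pm=b_\pm-\lambda v_\pm$ have coordinates $O(1)$ in the basis $(b_l)$. This bounds $\|B_0^{-1}\|$.

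Let $\theta=\theta_D$, $\phi=\phi_D$ and $\psi=\phi-g_0$. The vectors $g_0,\theta,\psi$ are mutually orthogonal, and $\|\psi\|^2=(3/2)^D-1$. Put

$$v=\frac{\theta}{2\|\theta\|^2}+s\frac{\psi}{\|\psi\|},$$

with $s\in[2^{-1/2},1]$ chosen so that $\|v\|=1$. For $l\ge1$ we have $|\langle\psi,b_l\rangle|=|\langle g_0,b_l\rangle|\le\lambda_l$. Therefore

$$|\langle v,b_l\rangle|\le\lambda_l\Big(\frac1{2\|\theta\|^2}+\frac1{\|\psi\|}\Big)\le\tfrac34\lambda_l.$$

Finally, $\langle\phi,b_0\rangle=1$ and $\phi\perp b_l$ for $l\ge1$, so $M=\langle\phi,v\rangle=s\|\psi\|$. ∎

### 5.3 Proof of Theorem 5

We add two columns to $B_0$. The first iterate will represent $v$ by one of them. The second will give small nonzero coefficients to the columns of $B_0$, which makes their weights tiny. The third will then represent $v$ through $B_0$, with coefficient $M$ on $b_0$.

Let $K\ge C_1^D$, where $C_1$ is a sufficiently large absolute constant. With $F=2D+1$ and $G=2D+2$, define

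$$b_F=g_F+K^4v,\qquad b_G=g_G+K^2g_F,$$

so that $\lambda_F=K^4$ and $\lambda_G=K^2$. For $1\le l\le2D$, choose $\delta_l\in\{K^{-5},3K^{-5}\}$ such that $|(B_0^{-1}v)_l+\delta_l|\ge K^{-5}$. Put

$$y^\circ=v+\sum_{l=1}^{2D}\delta_lb_l+K^{-6}b_G=K^{-4}b_F+\sum_{l=1}^{2D}\delta_lb_l+K^{-6}g_G.\tag{17}$$

By the first expression, $u^\circ=B^{-1}y^\circ$ has $u_0^\circ=M$, $u_F^\circ=0$, and $|u_l^\circ|\ge K^{-5}$ for $1\le l\le2D$.

We use the following criterion. Let $I\subset\{1,\dots,G\}$, and let $u$ be supported in $I\cup\{0\}$ and nonnegative on $I$. Suppose that $y^\circ-Bu=s\vartheta$ with $s\ge0$, where $\vartheta\perp g_0$ is a unit vector outside the span of $\{b_l:l\in I\cup\{0\}\}$. Suppose also that

$$\langle\vartheta,b_l\rangle=\omega_l\lambda_l\quad(l\in I),\qquad|\langle\vartheta,b_l\rangle|<\omega_l\lambda_l\quad(l\notin I\cup\{0\}).$$

Then $u$ is the unique minimizer of $\Phi$. Indeed, $\Phi\ge\langle\vartheta,y^\circ\rangle$ everywhere, with equality at $u$. Equality forces the support into $I\cup\{0\}$ and the residual onto the line of $\vartheta$, and these two conditions determine $u$.

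*First iterate.* Here $u^*=0$ and all weights are $1$. Let $b=K^{-4}b_F=v+K^{-4}g_F$, which is orthogonal to $g_0$. Write

$$y^\circ=\beta_0g_0+\beta_1b+\beta_2\chi,$$

with $\beta_2\ge0$ and $\chi$ a unit vector orthogonal to $g_0$ and $b$. By (17), $\beta_1=1+O(K^{-5})$ and $0<\beta_2=O(K^{-5})$. Take

$$\vartheta=\frac b{\|b\|^2}+\frac\chi{\sqrt{1+K^8}},\qquad s=\beta_2\sqrt{1+K^8}=O(K^{-1}).$$

Then $\|\vartheta\|=1$, $\langle\vartheta,b_F\rangle=\lambda_F$ and $\vartheta=v+O(K^{-4})$. Lemma 5 gives the strict inequalities for $1\le l\le2D$, and $|\langle\vartheta,b_G\rangle|=O(K^{-2})<\lambda_G$. Moreover

$$y^\circ-s\vartheta=\beta_0g_0+\beta b,\qquad\beta=1+O(K^{-1}).$$

The criterion applies with $I=\{F\}$, and $u^1=\beta_0g_0+\beta K^{-4}g_F$.

This step does not involve the stability parameter. We now take $a/\rho\to\beta K^{-8}$. The next weights are then $\omega_F=\frac12$, and $\omega_l=1$ for all other $l$.

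*Second iterate.* Take $\vartheta=\theta+2^{-D/2}g_G$, $s=2^{D/2}K^{-6}$ and $I=\{1,\dots,F\}$. Then $\|\vartheta\|=1$, and

$$\langle\vartheta,b_l\rangle=\lambda_l\ \ (1\le l\le2D),\qquad\langle\vartheta,b_F\rangle=\tfrac12\lambda_F,\qquad\langle\vartheta,b_G\rangle=2^{-D/2}<\lambda_G.$$

By (17), $y^\circ-s\vartheta=K^{-4}b_F+\sum_l\delta_lb_l-s\theta$. The criterion gives a unique minimizer $u^2$, with

$$u_F^2=K^{-4},\qquad u_l^2=\delta_l+O(K^{-6})\ge\tfrac12K^{-5}\quad(1\le l\le2D).$$

*Later iterates.* The weights computed from $u^2$, and also those computed from $u^\circ$, satisfy

$$\omega_l=O(K^{-3})\ \ (1\le l\le2D),\qquad\omega_F\ge\tfrac13,\qquad\omega_G\le1.$$

We verify (15) for such weights. Write $Bu=(y',y_F,y_G)$, so that

$$y'=B_0(u_0,\dots,u_{2D})^T+K^4u_Fv,\qquad y_F=u_F+K^2u_G,\qquad y_G=u_G.$$

The first identity and $\|B_0^{-1}\|=O(1)$ give

$$\sum_{l=1}^{2D}\omega_l\lambda_l|u_l|\le O(K^{-3})\|y'\|+O(K)|u_F|.$$

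The other two give $(1+K^4)K^2u_G=K^4y_F+K^2y_G-K^4u_F$, and hence

$$K^2|u_G|\le|u_F|+\frac{K^2}{\sqrt{1+K^4}}\sqrt{y_F^2+y_G^2}.$$

By Cauchy–Schwarz, the left side of (15) is at most

$$O(K)|u_F|+\Big(1-\frac1{1+K^4}+O(K^{-6})\Big)^{1/2}\|Bu\|.$$

Since $\omega_F\lambda_F\ge K^4/3$, this proves (15).

Two applications of Lemma 4(i) give $\|z^2-Eu^2\|=o(1)$. Lemma 4(ii) with $u^*=u^2$ gives $z^3=Eu^\circ$. With $u^*=u^\circ$ it shows that this vector is a fixed point. So $z^n=Eu^\circ$ for all $n\ge3$.

*Conclusion.* The coordinate $u_0$ is not penalized in $\Phi$. The argument is therefore unchanged if $u^\circ$ is replaced by $Mg_0-u^\circ$. It is also unchanged if $u^\circ$ and the limit of $a/\rho$ are both divided by $2\beta$. That limit then becomes $K^{-8}/2$.

Given a small $c$, take $K=(2c)^{-1/8}$, and let $D$ be the largest integer with $C_1^D\le K$. Put

$$\tilde v=\frac{Eu^\circ}{2\beta},\qquad R'=\frac M{2\beta}\ge\tfrac16(3/2)^{D/2}.$$

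Since $D$ is of order $\log(1/c)$, we have $R'>c^{-c_0}\ge R$ if $c_0$ is small enough. By (10) and (17), $\|A\tilde v\|\le3/4$ for large $m$.

So (5) supplies a signal in $\mathcal C$ with relevant set $\{1\}$ and measurements $A(R'\mathbf e_1-\tilde v)$. For these data $z^n=R'\mathbf e_1-\tilde v$ for all $n\ge3$. The first entry of this vector is zero. ∎

**Remark 3.** We have not optimized $c_0$, and we do not know the exact gap constant of re-weighting at the scale $a\asymp\rho\sigma$. For concave penalties other than $\ell_1$, we have proved only the lower bound $2\sqrt2$.
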